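# Reinforcement Learning for Real-Time Flows under Hard Constraints: Congestion Costs No Extra Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider packets with strict deadlines that cross a multi-hop network whose link success probabilities are unknown. Existing learning guarantees let link capacities hold only on average, since this splits the problem into one Markov Decision Process (MDP) per packet. We keep hard capacity and interference constraints, and compete with the exact optimum of the exponentially large global MDP. We show that although the control problem no longer splits across packets, the cost of model error still does. Any scheduler designed for an estimated network can be transferred to the true one at a per-packet loss that depends only on the estimation error along that packet's own route. The transfer secretly replaces a few packets by simulated decoys, whose outcomes cancel the error of the others. For deadline $\tau$ and link set $\mathcal L$, it follows that $\tilde\Theta(|\mathcal L|\tau/\epsilon^2)$ pilots are necessary and sufficient for per-packet accuracy $\epsilon$, at any traffic volume. This is also the worst-case cost for one packet in an empty network. Without pilots, the regret over $K$ packets has the optimal leading term $\tilde O(\sqrt{|\mathcal L|K})$. We also give a distributed link-level protocol, and show that weakly coupled MDPs with $N$ arms need only $O(\log N)$ samples per state-action pair of each arm, where the best previous bound grows as $N^2$.**

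## I. Introduction

Wireless backhaul must carry delay-sensitive traffic over several lossy hops, and the quality of each hop has to be measured. Measurements are expensive in mm-wave bands, where link statistics are short-lived and some relays cannot originate pilots. HasanzadeZonuzy et al. [1] therefore asked how many transmissions are needed to learn a scheduler with near-optimal timely throughput. They bounded this number for a pilot-based algorithm and for an online one, and left open the analysis of an online algorithm that reuses its samples.

Their results concern a relaxation due to Singh et al. [2], in which each link respects its capacity on average. Given link prices, each packet then solves its own small MDP. A physical link, however, has a capacity in every slot, and neighboring links may conflict. The difference can be large. If $B$ packets with one-slot deadlines reach a reliable unit-capacity link together, once every $B$ slots, the relaxation delivers all of them and the link delivers one.

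Under hard constraints, the state is the joint position and age of all packets. This is an obstacle to computation, and it also appears to be an obstacle to learning. One transmission can change the fate of many packets. Moreover, once a link has carried many more packets than pilots, the histories of the true and estimated networks have almost disjoint distributions. A scheduler that is nearly optimal in one may then be useless in the other. We show that this statistical obstacle can be removed.

### Main Results

Our central result, Theorem 1, concerns a procedure called *Decoy Steering (DS)*. It takes an arbitrary scheduler, a nominal model and a confidence radius $r_l$ for each link. In the true network it earns the scheduler's nominal reward, less

$$O\Big(\mathbb E\sum_{\text{packets } i}\beta_i\sqrt{\textstyle\sum_{\text{transmissions of } i} r_l^2}\Big),$$

where $\beta_i$ is the weight of packet $i$. The constraints need only remain satisfied when transmissions are cancelled. The scheduler is used as a black box, through polynomially many simulations. Four consequences follow.

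First, $O(\tau\epsilon^{-2}\log(|\mathcal L|/\delta))$ pilots per link suffice to come within an $\epsilon$ fraction of the offered weight of the exact optimum (Theorem 2). The bound does not involve the traffic volume, the horizon or the constraints. In the same units, [1] uses order $\tau^2/\epsilon^2$ pilots per link to approximate the Lagrangian value of the relaxation.

Second, for unit-capacity links, the same rate is attained in expectation by a protocol that needs two counters per link and no simulation (Theorem 3). Outside one event of small probability, it makes the unknown links behave exactly like known ones for all time.

Third, an optimistic algorithm that sends no pilots and reuses every sample has regret $\tilde O(\sqrt{|\mathcal L|K})$ over $K$ packets, plus a term that grows logarithmically in $K$ (Theorem 4). The deadline enters the leading term only through logarithms. Theorem 6 shows that this term and the pilot bound are optimal up to logarithms, even without any contention.

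Finally, the method applies to general weakly coupled MDPs, under both finite-horizon and average-reward criteria (Theorem 5).

These results reduce learning to planning, and preserve the approximation ratio of whichever planner is used. They do not make exact planning tractable.

## II. Related Work

Timely throughput was introduced by Hou et al. [3] for a single hop. In multi-hop networks, Singh et al. [2] show that their relaxation becomes tight as capacities and traffic grow together. Tsanikidis et al. [4] treat hard capacities, and Jones et al. [5] treat deadlines under interference. These works do not bound the cost of learning link statistics. Genalti et al. [6] learn unknown packet weights at a single router.

Model-based learning usually rests on the simulation lemma of Kearns et al. [7], sharpened by the variance argument of Azar et al. [8]. Tian et al. [9] develop this approach for factored MDPs. Guo et al. [10] use Hellinger distance to learn over product distributions, and Agarwal et al. [11] combine optimism with a black-box approximate planner, as we do in Section IV-C. These bounds scale with the range or variance of the value of the whole system. Ours charges each error against the weight of one packet.

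The closest result for coupled systems is that of Wu et al. [12]. For $N$ heterogeneous, uniformly mixing arms with $S$ states and $A$ actions, and $n$ samples per state-action pair of each arm, their polynomial-time plug-in policy has average-reward gap per arm at most

$$C_1N\sqrt{(S+\log(SAN/\delta))/n}+C_2/\sqrt N .$$

Thus they need $n$ of order $N^2/\epsilon^2$, and $\epsilon$ of order at least $N^{-1/2}$. Under the same assumptions, with the single-arm parameters fixed, we need $n=O(\epsilon^{-3}\log (N/\delta))$ for all $N$ and $\epsilon$, given an exact planner.

Several ingredients have precedents. Hong et al. [13] let real arms follow simulated ones when the model is known. Biasing random bits toward a larger simulated conditional value is the technique of tampering attacks [14], [15]. The square-root law for how much a hidden type can influence play goes back to Aumann et al. [16]. Our link protocol uses Haldane's inverse sampling [17], and its exactness is analogous to the independence of online conformal errors proved by Vovk [18]. To our knowledge, the use of hidden decoys to cancel an unknown model error is new.

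## III. Problem Formulation

In this section, we describe the hard-constrained problem and prove the transfer theorem on which our algorithms rely.

### A. System Model

The network is a directed graph with link set $\mathcal L$, operated for $T$ slots. Packet $i$ has a source, a destination, a weight $\beta_i\in[0,1]$ and a lifetime of at most $\tau$ slots, all revealed on arrival. Arrivals are exogenous, with a known, finitely supported law that may have any dependence across time. At most $N$ packets arrive, and $W=\mathbb E\sum_i\beta_i$ is the *offered weight*.

In each slot, a live packet either waits or is transmitted on one outgoing link $l$. The transmission succeeds with unknown probability $p_l$, independently of everything else. On failure the packet stays where it is. Outcomes are observed.

The set of triples (packet, link, slot) that are used must belong to a known family $\mathcal F$ that is *closed under taking subsets*. This covers per-slot capacities, half-duplex radios, conflict graphs and energy budgets.

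A *scheduler* $\pi$ is any randomized, history-dependent rule that respects $\mathcal F$ on every history. Its history includes its own past random choices. Let $J(\pi,p)$ be the expected weight delivered on time, and let $J^*(p)=\max_\pi J(\pi,p)$.

### B. Planning and Estimation

For $\alpha\in(0,1]$, an *$\alpha$-planner* maps link probabilities $u$ to a scheduler $\pi$ with $J(\pi,u)\ge\alpha J^*(u)$. Dynamic programming is a $1$-planner.

We measure errors on the variance-stabilizing scale

$$\phi(a)=\arcsin\sqrt a,\qquad \mathrm{dist}(a,b)=|\phi(a)-\phi(b)|.$$

**Lemma 1.**

*(a) If $\mathrm{dist}(a,b)\le r$, then $|a-b|\le 2r\sqrt{b(1-b)}+r^2$.*

*(b) Let $\hat p_t$ be the mean of the first $t$ terms of an i.i.d. Bernoulli$(p)$ sequence. Then $\mathbb P(\exists t\ge n:\phi(\hat p_t)\ge\phi(p)+r)\le e^{-nr^2}$, and likewise for the lower tail.*

*(c) If $u_l\ge p_l$ for all $l$, then $J^*(u)\ge J^*(p)$.*

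*Proof.* (a) We have

$$a-b=\sin(\phi(a)-\phi(b))\,\sin(\phi(a)+\phi(b)),\tag{1}$$

and the second factor lies between $0$ and $\sin(2\phi(b))+r$.

(b) The means form a reverse martingale. By Doob's inequality, the Chernoff bound $e^{-n\mathrm{KL}(q\|p)}$, with $\phi(q)=\phi(p)\pm r$, therefore holds uniformly over $t\ge n$. By Jensen's inequality,

$$\mathrm{KL}(q\|p)\ge-2\ln\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\ln\cos r\ge r^2.$$

(c) Run an optimal scheduler for $p$. Execute each of its transmissions with probability $p_l/u_l$, and present the skipped ones to it as failures. ∎

We also need a case of Lenglart's inequality [19].

**Lemma 2.** *Let $X_k$ be a martingale with finitely many steps and $X_0=0$. Let $Q_k$ be predictable, with $Q_0=0$ and with increments at least the conditional variances of the increments of $X_k$. If $Q$ is its final value, then $\mathbb E\max_k|X_k|\le3\,\mathbb E\sqrt Q$.*

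*Proof.* Stop just before $Q_k$ exceeds $x^2$. Kolmogorov's inequality gives

$$\mathbb P(\max_k|X_k|>x)\le\mathbb P(Q>x^2)+\mathbb E\min(Q,x^2)/x^2.$$

Integrate over $x>0$. ∎

### C. Packet-by-Packet Transfer

Fix a scheduler $\pi$ and a nominal model $u$. DS runs $\pi$ on a *virtual* network, which has the real arrivals but whose transmission outcomes are *reports* chosen by DS. A packet starts out *genuine*, meaning that it is physically transmitted and its true outcomes are reported. It may later become a *decoy*. The physical packet is then abandoned and its later reports are invented. The scheduler is never told which packets are decoys.

The transmissions of a slot are reported one at a time in a fixed order, and we call each of these a *step*. For a virtual history $h$, possibly ending inside a slot, let $V(h)$ be the expected total virtual reward when $\pi$ is continued from $h$ under $u$. At a step, let

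$$\Delta=V(h,1)-V(h,0),$$

where $1$ denotes success. DS estimates $\Delta$ by the average $\hat\Delta$ of $m$ independent differences of simulated continuations. Thus $\mathbb E|\hat\Delta-\Delta|\le N/\sqrt m$.

The aim is to report the better outcome at least as often as the nominal model would. Overwriting outcomes does this, but it sacrifices a packet with probability of order $r$ per step, or $\tau r$ over its life. A decoy, in contrast, is paid for once and can bias all of its later reports. The variable $z$ below tracks the odds, as seen from the reports, that a packet is a decoy. It performs a reflected random walk, and new decoys are needed only at the reflections. This reduces the cost to order $\sqrt\tau\,r$.

**Algorithm 1** Decoy Steering (DS)

Input: $\pi$, $u$, radii $r_l>0$, and $m$. Each packet has its own variables $I,b,z$, initially $0$.

In each slot, obtain the transmissions of $\pi$ and physically execute those of genuine packets. Then perform a step for every transmission of $\pi$, say of packet $i$ on link $l$. Write

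$$r=r_l,\quad u(1)=u_l,\quad u(0)=1-u_l,\quad \sigma=\sqrt{u(0)u(1)},\quad d=2\sigma r+r^2,$$

and let $x$ be the physical outcome if $i$ is genuine.

1. Compute $\hat\Delta$. Put $y^+=\mathbb 1\{\hat\Delta\ge0\}$ and $y^-=1-y^+$. Set $I\leftarrow I+r^2$.
2. If $I>1/144$ or $r>\sigma\sqrt I$, this is a **rejection step**.
   - A decoy reports $y$ with probability $u(y)$.
   - A genuine packet reports $x$ with probability $u(x)/(u(x)+d)$. Otherwise it becomes a decoy and reports $y^+$.
3. If not, set $b\leftarrow b+d|\hat\Delta|$. If now $b>\beta_i$, this is a **forced step**. The packet becomes (or remains) a decoy and reports $y^+$.
4. In the remaining case, this is a **steering step**.
   - Set $\kappa=\max(4d/\sigma^2-z,0)$ and $z\leftarrow z+\kappa$. By an independent toss, a genuine packet becomes a decoy with probability $\kappa$.
   - A packet that is still genuine reports $x$. A decoy reports $y$ with probability $g(y)$, where $g(y^\pm)=u(y^\pm)\pm4d/z$.
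   - With $y$ the report, set $z\leftarrow z\,g(y)/u(y)$.

In a forced or steering step we have $r\le\sigma\sqrt I\le\sigma/12$, and hence

$$d\le3\sigma r,\qquad 4d/\sigma^2\le12\sqrt I\le1.\tag{2}$$

So $\kappa\le1$, and $g$ is a distribution because $4d/z\le\sigma^2\le u(y^-)$. The physical transmissions are a subset of the virtual ones, so DS respects $\mathcal F$. It never uses $p$.

**Theorem 1.** *Suppose that $\mathrm{dist}(p_l,u_l)\le r_l$ for all $l$. Let $I_i$ be the sum of $r_l^2$ over the physical transmissions of packet $i$ under DS. Then for every scheduler $\pi$,*

$$J(\mathrm{DS},p)\ \ge\ J(\pi,u)-90\,\mathbb E\sum_i\beta_i\min\Big(\sqrt{I_i},\frac1{12}\Big)-\eta,\tag{3}$$

*where $\eta=N^2\tau/\sqrt m$. The same holds if $p_l$ varies from slot to slot within these radii.*

*Proof.* At a step, write $p(1)=p_l$ and $p(0)=1-p_l$, using the current slot's value. Lemma 1(a) gives $|p(y)-u(y)|\le d$. In a steering step, (2) then gives

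$$3/4\le p(y)/u(y)\le5/4.\tag{4}$$

*Part 1: the odds of being a decoy.* The *public history* consists of the virtual history and the estimates $\hat\Delta$. It determines $I,b,z$ and the type of every step. Given the public past, the status of a packet affects only that packet's own report. Hence the joint probability of a public history and of all statuses is a product of a status-free factor and one factor per packet.

It follows that, given the public history, packet $i$ is genuine or a decoy with probabilities proportional to two weights $A$ and $G$. They start at $(1,0)$ and are updated by Bayes' rule at the steps of $i$ alone.

For the analysis, give the packet a further variable $\theta$. It starts at $1$ and is replaced by $\min(1,\theta u(y)/p(y))$ after each steering step with report $y$. We claim that at all times

$$G\ge\theta zA.\tag{5}$$

A rejection step multiplies $A$ by $p(y)u(y)/(u(y)+d)\le u(y)$, and turns $G$ into at least $Gu(y)$. A forced step makes $A=0$. In a steering step, the toss changes $(A,G,z)$ to $((1-\kappa)A,\,G+\kappa A,\,z+\kappa)$, which preserves (5) since $\theta\le1$. The report then multiplies $A$, $G$ and $z$ by $p(y)$, $g(y)$ and $g(y)/u(y)$, respectively. This preserves (5) with the updated $\theta$.

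*Part 2: the virtual reward.* At a step, let $\xi$ be the probability of reporting $y^+$, given the public history including the current $\hat\Delta$, minus $u(y^+)$.

In a rejection step, $y^-$ is reported with probability at most $u(y^-)$ under either status, so $\xi\ge0$. In a forced step, $\xi=u(y^-)\ge d$. In a steering step, take the weights just after the toss and normalize them so that $A+G=1$. By (5),

$$\xi\ \ge\ -Ad+G\cdot4d/z\ \ge\ Ad(4\theta-1)\ \ge\ Ad\big(1-2\cdot\mathbb 1\{\theta<1/2\}\big).\tag{6}$$

Since $V(h)=u(0)V(h,0)+u(1)V(h,1)$, the conditional expected change of $V$ at a step is at least $\xi|\hat\Delta|-|\hat\Delta-\Delta|$. Arrivals and the choices of $\pi$ have the same conditional laws as in the nominal network, so they leave $V$ unchanged in expectation. There are at most $N\tau$ steps. Therefore

$$\mathbb E[\text{virtual reward}]\ \ge\ J(\pi,u)+\mathbb E\sum_{\text{steps}}\xi|\hat\Delta|-\eta.\tag{7}$$

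Let $\mathsf R_i$, $\mathsf F_i$ and $\mathsf S_i$ be the events that $i$ ceases to be genuine in a rejection, forced or steering step. Let $\mathsf B_i$ be the event that its $\theta$ falls below $1/2$ while it is genuine.

In (6), $A$ is the conditional probability that the packet is genuine after the toss, and the other factors are determined by the public history. Inside the expectation in (7), we may thus replace $A$ by the indicator of that event.

Now consider the terms $d|\hat\Delta|$ of packet $i$. Over its steering steps they sum to at most $\beta_i$. On $\mathsf F_i$, the packet survived every steering step before its first forced step, and the terms up to and including that step sum to more than $\beta_i$. Hence

$$\mathbb E\sum_{\text{steps}}\xi|\hat\Delta|\ \ge\ \mathbb E\sum_i\beta_i\big(\mathbb 1_{\mathsf F_i}-2\cdot\mathbb 1_{\mathsf B_i}\big).$$

A packet that stays genuine earns its virtual reward, and any other packet falls short of it by at most $\beta_i$. The terms for $\mathsf F_i$ cancel, leaving

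$$J(\mathrm{DS},p)\ \ge\ J(\pi,u)-\eta-\mathbb E\sum_i\beta_i\big(\mathbb 1_{\mathsf R_i}+\mathbb 1_{\mathsf S_i}+2\cdot\mathbb 1_{\mathsf B_i}\big).\tag{8}$$

*Part 3: the number of decoys.* Fix $i$ and condition on the past at its arrival. From now on, conditioning includes the statuses. We regard $x$ as drawn during its step, after the toss in a steering step. Number the steps that $i$ enters as a genuine packet by $k=1,2,\dots$, and let $I_{(k)}=r_1^2+\dots+r_k^2$. Put

$$\bar I=\min(I_i,1/144),\qquad \omega=\mathbb E\sqrt{\bar I},\qquad\text{so that}\quad \mathbb E\bar I\le\omega/12.$$

*Rejection.* We have $\mathbb P(I_i>1/144)\le12\omega$. A rejection step with $I_{(k)}\le1/144$ has $\sigma<r_k/\sqrt{I_{(k)}}$. It makes the packet a decoy with probability

$$\sum_x\frac{p(x)\,d}{u(x)+d}\le2d\le\frac{4r_k^2}{\sqrt{I_{(k)}}}+2r_k^2 .$$

Since $r_k^2/\sqrt{I_{(k)}}\le2(\sqrt{I_{(k)}}-\sqrt{I_{(k-1)}})$, these bounds sum to at most $8\sqrt{\bar I}+2\bar I$. Thus $\mathbb P(\mathsf R_i)\le21\omega$.

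*Steering.* We have $\mathbb P(\mathsf S_i)=\mathbb E\sum_k\kappa_k$, where $\kappa_k=0$ outside steering steps. If step $k$ is a steering step that the packet survives, let $\zeta_k$ be the change in $z$ caused by the report. Otherwise let $\zeta_k=0$. In the first case, $\zeta_k=\pm4d/u(y^\pm)$ with probability $p(y^\pm)$. By (2) and (4), its conditional mean has magnitude at most $4d^2/\sigma^2\le36r_k^2$. Its conditional second moment is at most $20d^2/\sigma^2\le180r_k^2$.

At the last step $k$ with $\kappa_k>0$, the variable $z$ is raised to

$$\sum_{j\le k}\kappa_j+\sum_{j<k}\zeta_j=4d/\sigma^2\le12\sqrt{\bar I}.$$

Hence $\sum_j\kappa_j\le12\sqrt{\bar I}+\max_k|\sum_{j\le k}\zeta_j|$. Apply Lemma 2 to the centered sums, with $Q_k=180\min(I_{(k)},1/144)$. This gives

$$\mathbb P(\mathsf S_i)\le12\omega+36\,\mathbb E\bar I+3\sqrt{180}\,\omega\le56\omega.$$

*Low odds.* In a steering step that the packet survives, the new value $\theta'$ satisfies, conditionally,

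$$\mathbb E(1-\theta')^2\le\sum_yp(y)\Big(1-\theta\frac{u(y)}{p(y)}\Big)^2=(1-\theta)^2+\theta^2\frac{(p_l-u_l)^2}{p(0)p(1)}\le(1-\theta)^2+16r_k^2 .$$

Freeze $\theta$ as soon as it falls below $1/2$ or the packet becomes a decoy. Summing over steps gives $\mathbb P(\mathsf B_i)/4\le16\,\mathbb E\bar I$, so $\mathbb P(\mathsf B_i)\le6\omega$.

Since $21+56+2\cdot6\le90$, (8) implies (3). ∎

Apply the theorem to an optimal scheduler, let $m\to\infty$, and then exchange the roles of $p$ and $u$. We obtain the following.

**Corollary 1.** *For all $p$ and $u$, $\ |J^*(p)-J^*(u)|\le90\,W\sqrt\tau\,\max_l\mathrm{dist}(p_l,u_l)$.*

## IV. Reinforcement Learning Solutions

In this section, we turn Theorem 1 into learning algorithms. Throughout, an $\alpha$-planner is given and $\epsilon,\delta\in(0,1)$.

### A. Generative Model-Based Learning

We first assume, as in the first algorithm of [1], that every link can be sounded with pilots.

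**Algorithm 2** Sounding with Decoy Steering

1. Send $n$ pilots on each link, and let $u_l$ be the fraction that succeed.
2. Obtain $\pi$ from the planner applied to $u$.
3. Output DS with $r_l=\sqrt{\ln(2|\mathcal L|/\delta)/n}$, and with $m$ such that $\eta\le\epsilon W/10$.

**Theorem 2.** *Algorithm 2 with*

$$n\ \ge\ (200/\epsilon)^2\,\tau\,\ln(2|\mathcal L|/\delta)$$

*outputs a scheduler $\hat\pi$ that always respects $\mathcal F$ and satisfies*

$$\mathbb P\big(J(\hat\pi,p)\ge\alpha J^*(p)-\epsilon W\big)\ge1-\delta .$$

*Proof.* By Lemma 1(b), with probability at least $1-\delta$ we have $\mathrm{dist}(p_l,u_l)\le r_l\le\epsilon/(200\sqrt\tau)$ for all $l$. Theorem 1 then gives $J(\hat\pi,p)\ge\alpha J^*(u)-0.55\,\epsilon W$. Corollary 1 gives $J^*(u)\ge J^*(p)-0.45\,\epsilon W$. ∎

### B. Distributed Link Thinning

DS needs central simulation. We next give a protocol that runs separately on each link and never inspects the scheduler, so a distributed scheduler stays distributed. In this subsection each link carries at most one packet per slot. The proof also covers larger capacities if the transmissions within a slot are acknowledged one at a time.

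If $p_l$ were known, a link could imitate any success probability $v\le p_l$ by executing a request with probability $v/p_l$. A fixed estimate of $p_l$ would leave a persistent bias. We show that the *running* estimate cancels this bias exactly.

**Algorithm 3** Link Thinning

Let $\rho=\sqrt{\ln(3|\mathcal L|/\delta)/n}$. Each link does the following.

1. Send $n$ pilots, with success fraction $\hat p$. Set $q=\sin^2(\max(\phi(\hat p)-2\rho,0))$ and $v=qn/(n+1)$. If $q=0$, switch off.
2. Otherwise send a second batch of pilots until $\lceil qn\rceil$ succeed. Raise an *alarm* if $n$ pilots do not suffice. Let $s$ and $t$ count the successes and transmissions from the start of this batch.
3. Run the planner's scheduler $\pi$ for the model $v=(v_l)$. On each request, raise an alarm if $v(t+1)>s$. Otherwise transmit with probability $vt/s$, and update $s$ and $t$.

A link switches off after an alarm. Every skipped request is shown to $\pi$ as a failure.

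**Theorem 3.** *With probability at least $1-2\delta/3$ over the first batch, the following holds for every scheduler, horizon and arrival sequence: the law of the history seen by the scheduler is within total variation distance $\delta/3$ of its law under $v$. If $n\ge(360/\epsilon)^2\tau\ln(3|\mathcal L|/\delta)$, then the expected reward of Algorithm 3, averaged over the pilots, is at least $\alpha J^*(p)-(\epsilon+\delta)W$.*

*Proof.* With probability at least $1-2\delta/3$, every link has $\mathrm{dist}(\hat p,p)\le\rho$. Condition on such a first batch and on the arrivals. Links with $q=0$ are imitated exactly. For the others, $\phi(q)\le\phi(p)-\rho$.

The physical outcomes of such a link, from the second batch onward, form an i.i.d. sequence. Suppose that its running mean is at least $q$ at all times $t\ge n$. Then the second batch is completed, and afterwards $s\ge q\max(n,t)\ge v(t+1)$. By Lemma 1(b), the probability that any link ever raises an alarm is at most $\delta/3$.

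Let $\nu_s(t)=\binom{t-1}{s-1}p^s(1-p)^{t-s}$ for $t\ge s$, and $\nu_s(t)=0$ otherwise. This is the law of the time of the $s$-th success, and it satisfies

$$\tfrac ts\,p\,\nu_s(t)=\nu_{s+1}(t+1),\qquad (t-1)(1-p)\,\nu_s(t-1)=(t-s)\,\nu_s(t).\tag{9}$$

A history $h$ seen by the scheduler determines every counter $s_l$. We claim that

$$\mathbb P\big(h,\ (t_l)_l,\ \text{no alarm so far}\big)\le\mathbb P_v(h)\prod_l\nu_{s_l}(t_l),\tag{10}$$

where $\mathbb P_v$ is the law under $v$ and the product is over links with $q>0$.

This holds after the second batch. Consider one request, and drop the factors that do not involve its link. A success leads from $(s,t)$ to $(s+1,t+1)$ with weight at most

$$\nu_s(t)\,\frac{vt}s\,p=v\,\nu_{s+1}(t+1).$$

A reported failure leads to $(s,t)$ either by a skip at $(s,t)$ or by a physical failure at $(s,t-1)$. Without an alarm, either route requires $vt\le s$. Both terms below are then nonnegative, and by (9) the weight is at most

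$$\nu_s(t)\Big(1-\frac{vt}s\Big)+\nu_s(t-1)\frac{v(t-1)}s(1-p)=(1-v)\,\nu_s(t).$$

This proves (10) by induction. Summing over the counters gives $\mathbb P(h,\text{ no alarm})\le\mathbb P_v(h)$. The total variation distance is therefore at most the probability of an alarm.

Packets move exactly as the scheduler sees them move, so the reward is at least $J(\pi,v)-\delta W/3$. By (1), $\sin^2\mathrm{dist}(q,v)\le q-v\le1/(n+1)$, and so $\mathrm{dist}(q,v)\le\arctan(n^{-1/2})\le\rho$. Hence $\mathrm{dist}(p,v)\le4\rho$, and Corollary 1 gives $J^*(v)\ge J^*(p)-\epsilon W$. A bad first batch costs at most a further $2\delta W/3$. ∎

### C. Online Learning with Sample Reuse

We now allow no pilots. Time is divided into frames, each an independent instance of the model with the same $p$. Frame $e$ has at most $N^{(e)}$ packets and optimal value $J_e^*(p)$, and $K=\sum_eN^{(e)}$. Let $N_l$ bound the number of distinct packets that can use link $l$ in one frame. For example, $N_l\le C_lT$ for a link of capacity $C_l$ and frames of $T$ slots. The regret is

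$$\mathrm{Reg}=\alpha\sum_eJ_e^*(p)-\mathbb E[\text{total reward}].$$

Like the heuristic Con-MBIE-RU of [1], the following algorithm is optimistic and keeps all of its samples. It has no dual iteration.

**Algorithm 4** Optimistic Decoy Steering

Let $\iota=\ln(2|\mathcal L|K^2\tau)$. At the start of each frame $e$:

1. Let $n_l$ be the number of physical transmissions so far on link $l$, and $\hat p_l$ their success fraction.
2. Set $u_l=\sin^2\big(\min(\phi(\hat p_l)+\sqrt{\iota/n_l},\,\pi/2)\big)$ and $r_l=2\sqrt{\iota/n_l}$. If $n_l=0$, set $u_l=1$ and $r_l=2$.
3. Apply the planner to $u$, and run DS for the frame with $\eta\le N^{(e)}/K$.

**Theorem 4.** *Algorithm 4 always respects the constraints. With $\lambda=1+\log_2(K\tau)$,*

$$\mathrm{Reg}\ \le\ 180\sqrt{|\mathcal L|K\iota\lambda}+8\lambda\sum_lN_l+2 .$$

*Proof.* Apply Lemma 1(b) to each link and each count up to $K\tau$. With probability at least $1-1/K$, a frame starts with $u_l\ge p_l$ and $\mathrm{dist}(u_l,p_l)\le r_l$ for all $l$. In that case, Lemma 1(c) shows that the planner's scheduler has nominal value at least $\alpha J_e^*(p)$, and Theorem 1 applies. Otherwise the frame loses at most $N^{(e)}$. Summing over frames,

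$$\mathrm{Reg}\le2+90\,\mathbb E\sum_i\min\big(\sqrt{I_i},1/12\big).\tag{11}$$

Say that a link *surges* in a frame if its count $n_l'$ at the end exceeds $2n_l$. Each link surges at most $\lambda$ times. Hence at most $\lambda\sum_lN_l$ packets use a surging link, and each contributes at most $7.5$ to (11).

For the other packets, use $x\le\log_2(1+x)$ on $[0,1]$:

$$\sum_iI_i\ \le\ 4\iota\sum_l\ \sum_{e:\,0<n_l'\le2n_l}\frac{n_l'-n_l}{n_l}\ \le\ 4\iota|\mathcal L|\log_2(K\tau).$$

By the Cauchy–Schwarz inequality, these packets satisfy $\sum_i\sqrt{I_i}\le2\sqrt{|\mathcal L|K\iota\lambda}$. ∎

### D. Weakly Coupled MDPs

We now replace packets by $N$ *arms*, following the model of [12]. Each arm is a finite MDP with at most $S$ states and known rewards in $[0,1]$. Given the actions, the arms move independently. Actions have known nonnegative costs of several types, and the total cost of each type must meet a budget at every time. A *null* action costs nothing in any state.

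Let $R$ be the number of unknown transition distributions. With $A$ actions, $R=SA$ for identical arms and $R=NSA$ for heterogeneous arms. We draw $n$ samples from each distribution, and set $\iota=\ln(3RS/\delta)$.

**Theorem 5.** *Given an $\alpha$-planner for finite horizons, each of the following holds with probability at least $1-\delta$, for a policy that always meets the budgets.*

*(a) For horizon $H$, if $n\ge8(200/\epsilon)^2SH\iota$, the policy earns at least $\alpha J_H^*(\mathbf s)-\epsilon NH$ from every joint state $\mathbf s$. Here $J_H^*$ is the exact optimal value.*

*(b) Suppose that every stationary policy of every arm has a unique stationary law, and comes within total variation distance $1/4$ of it in $t_0\ge1$ steps from any state. Then $n=O(S^2t_0^2\log(2St_0)\,\iota/\epsilon^3)$ suffices for a long-run average reward per arm of at least $\alpha\rho^*-\epsilon$. Here $\rho^*$ is the exact optimum.*

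*Proof.* (a) Encode a transition as a sequence of coins. Coin $j$ says whether the next state is $j$, given that it is none of $1,\dots,j-1$. Treat each coin as a step of DS. Scale rewards by $1/H$, put $\beta_i=1$, and let the physical arm of a decoy play the null action.

The proof of Theorem 1 used only the following facts:

- Each coin belongs to one packet and has the stated law given the past.
- A packet's reward lies in $[0,\beta_i]$ and depends only on its own trajectory.
- Abandoning packets preserves feasibility.

All three hold for arms. So (3) holds, with $\tau=SH$ in the formula for $\eta$.

Consider one transition distribution. Let $n_j$ of its samples reach coin $j$, and let $w_j$ be the true probability of reaching that coin. Use the empirical bias for coin $j$ (arbitrary if $n_j=0$), with radius given by $r_j^2=4\iota/(n_j+\iota)$. Either $r_j^2\ge\iota/n_j$, or $r_j>\sqrt3>\pi/2$. By Lemma 1(b), with probability at least $1-\delta$, all radii are valid and $\sqrt{w_j}\le\sqrt{n_j/n}+\sqrt{\iota/n}$ for all coins.

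On this event, both $w_jr_j^2$ and $(n_j/n)r_j^2$ are at most $8\iota/n$. Hence $\mathbb EI_i\le8SH\iota/n\le(\epsilon/200)^2$, whether the physical system is the true or the empirical one. Use Jensen's inequality and apply (3) in both directions, as in Theorem 2.

(b) We first show that the initial state matters little. Fix an arm, and let $\mu$ be its stationary law under the null action. Let $U$ be the set of states with $\mu(s)\ge1/(8St_0)$. Started from $\mu$, the null chain stays in $U$ at times $0,\dots,t_0$ with probability at least $3/4$. So does any stationary policy that plays null on $U$. By mixing, such a policy is in $U$ at time $t_0$ with probability at least $1/4$ from any start.

Actions on $U$ do not affect the time needed to reach $U$. Every stationary policy therefore reaches $U$ in expected time at most $4t_0$. When all stationary policies reach a set, the largest expected hitting time over all policies is attained by a stationary one [20]. So the bound holds for history-dependent policies too.

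After $t_1=t_0\lceil\log_2(16St_0)\rceil$ or more steps, the null chain is at each state of $U$ with probability at least $1/(16St_0)$. An arbitrarily controlled copy of the arm visits $U$ during $[t_1,t_1+8t_0]$ with probability at least $1/2$. If the two are independent, they thus meet in each window of $t_1+8t_0$ steps with conditional probability at least $1/(32St_0)$. Their expected meeting time is at most

$$D=32St_0(t_1+8t_0).$$

Starting from $\mathbf s$, a controller that knows the model can simulate an optimal run from any $\mathbf s'$. Each physical arm plays null until it meets its simulated copy. From then on it takes that copy's actions and supplies its transitions. This is feasible, so $J_H^*(\mathbf s)\ge J_H^*(\mathbf s')-ND$. Also $\max_{\mathbf s'}J_H^*(\mathbf s')\ge NH\rho^*$.

Now run the policy of (a), with accuracy $\epsilon/2$, in consecutive blocks of length $H=\lceil2D/\epsilon\rceil$, each from the current physical state. Every block earns at least $NH(\alpha\rho^*-\epsilon)$ in expectation. ∎

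## V. Lower Bounds

In this section, a standard bandit argument shows that a single packet already forces the rates of Theorems 2 and 4.

**Theorem 6.** *For all $\ell,\tau\ge2$ there is a network with $2\ell$ links and one packet of weight $1$ per frame, with the following properties.*

*(a) If a learner sends at most $B\ge\ell(\tau-1)$ adaptively chosen pilots, then for some $p$ its scheduler loses at least $\frac1{32}\sqrt{\ell(\tau-1)/B}$ against $J^*(p)$ with probability at least $1/4$.*

*(b) Over $K\ge\ell$ frames, every online algorithm has regret at least $\frac1{64}\sqrt{\ell K}$ for some $p$, with $\alpha=1$.*

*Proof.* The source has perfect links to $\ell$ relays, and each relay has one link to the destination. Let $k=\tau-1$, $p_0=1/(4k)$ and $\gamma=\frac12\sqrt{\ell k/B}$. In instance $0$, all final links have success probability $p_0$. In instance $j$, that of relay $j$ is raised to $p_0(1+\gamma)$.

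The delivery probability $1-(1-p)^k$ has slope at least $k/2$ on $[0,1/(2k)]$. In instance $j$, a packet that is not sent to relay $j$ therefore loses at least $\gamma/8$.

One use of the modified link contributes divergence at most $2p_0\gamma^2=\gamma^2/(2k)$. Suppose that the final links are used at most $B$ times. By the chain rule and the inequalities of Pinsker and Jensen, the total variation distance between instances $0$ and $j$, averaged over $j$, is at most $\sqrt{B\gamma^2/(4k\ell)}=1/4$. Any guess of $j$ is thus correct with average probability at most $1/\ell+1/4\le3/4$.

For (a), guess the relay that the output scheduler is most likely to use. A wrong guess implies a loss of at least $\gamma/16$. For (b), take $B=Kk$ and regard the relay used in each frame as a guess. The regret averaged over $j$ is at least $K\gamma/32$. ∎

## VI. Conclusion

We studied learning for deadline-constrained multi-hop scheduling without relaxing the capacity or interference constraints. Hidden decoy packets let any scheduler be moved from an estimated network to the true one, with each packet paying only for the uncertainty on its own route. As a result, the minimax number of pilots and the leading term of the minimax regret match those of a single uncontended packet, up to logarithms. The same method removes the polynomial dependence on the number of arms from the per-arm sample complexity of weakly coupled MDPs.

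We have not optimized the constants. We also do not know whether the additive term in Theorem 4 or the exponent of $\epsilon$ in Theorem 5(b) is optimal, or whether the optimal regret can be attained by a protocol as local as Algorithm 3.
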